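# The Optimal Number of Distances in Distance-Based Statistical Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy statistic, the distance covariance and their kernel counterparts are defined through all pairwise distances among $m$ observations, and under the null hypothesis they are of order $1/m$. This paper determines how many of the distances are needed to compute them on that scale. Up to a logarithmic factor, the answer is $m^{4/3}$. For every distance of negative type, and hence for every positive semidefinite kernel, we give an unbiased estimator with error $\varepsilon$ on the null scale whose total running time is $O(\min\{m^2,(m/\varepsilon)^{4/3}\})$. It projects along directions taken from the data, and it needs no coordinates and no assumption on dimension or spectrum. We prove that no algorithm, however adaptive, can reduce the number of distances by more than a factor $O(\log^4m)$, even for Euclidean data. As a consequence, two-sample testing at energy distance $\eta$ has complexity $\eta^{-4/3}$ up to logarithmic factors, whereas the usual test costs $\eta^{-2}$.

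## 1 Introduction

Many nonparametric tests see the data only through distances. Examples are the energy test (Székely and Rizzo, 2004) and the test by distance covariance (Székely et al., 2007; Lyons, 2013). The kernel tests based on the maximum mean discrepancy (MMD; Gretton et al., 2012) and on the Hilbert–Schmidt independence criterion (HSIC) belong to the same family (Sejdinovic et al., 2013). Computed from their definitions, all of these statistics cost $O(m^2)$ for a sample of size $m$.

The energy statistic illustrates the difficulty. For samples $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$, with $m=n_1+n_2$, it is

$$
\mathcal E=\frac{2}{n_1n_2}\sum_{i,j}d(X_i,Y_j)-\frac1{n_1^2}\sum_{i,k}d(X_i,X_k)-\frac1{n_2^2}\sum_{j,k}d(Y_j,Y_k).\tag{1}
$$

Under the null hypothesis, with balanced samples, the three terms cancel to a relative order of $1/m$. An approximation can stand in for $\mathcal E$ in a test only if it resolves what is left.

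On the real line, sorting gives exact algorithms of cost $O(m\log m)$ (Huo and Székely, 2016; Huang and Huo, 2017). Yu and Huo (2019) carry this to $\mathbb R^p$ by projecting along $n$ optimized directions, at cost $O(nm\log m)$; see also Hertrich et al. (2024). Their criterion is the worst relative error in a single distance. Making that error $1/m$ requires $n\ge c_p\,m^{2(p-1)/(p+2)}$ directions (Bourgain et al., 1989), so this guarantee yields no saving once $p\ge4$.

Other fast methods reach the null scale under additional assumptions. Sketches do so for the Gaussian kernel on data of small radius (Ahle et al., 2020; Phillips and Tai, 2020), and sorting methods for separable kernels in fixed dimension (Choi et al., 2026). Nyström and coreset methods rely on spectral decay or low-dimensional structure (Chatalic et al., 2022; Domingo-Enrich et al., 2023). Block and incomplete U-statistics apply to every kernel, but give up power when they are subquadratic (Zaremba et al., 2013; Schrab et al., 2022). We know of no earlier subquadratic method that reaches the null scale for every kernel.

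We show that such a method exists and identify the best exponent. The statistic is the squared norm of a mean in a Hilbert space, and the method has two steps.

- **P1.** Split the squared norm into parts by successive projections along randomly chosen data points.
- **P2.** Estimate each part from its own subsample. Later parts cost more per observation, but they fluctuate less and need fewer observations.

The total cost is $O(m^{4/3})$ (Theorem 5). Theorem 3 shows that the exponent cannot be improved.

**Remark.** *The exponent has a simple heuristic explanation. Distances between random points in dimension $r$ fluctuate by $r^{-1/2}$, and the fluctuations become predictable only after about $r^2$ distances have been read. An average of $r^2$ distances resolves $r^{-3/2}$. Setting $r^{-3/2}=1/m$ gives $r^2=m^{4/3}$.*

The algorithm combines three known ideas: deflation before sampling, as in Hutch++ (Meyer et al., 2021), averaged Kaczmarz iterations (Strohmer and Vershynin, 2009; Bach and Moulines, 2013), and multilevel Monte Carlo (Giles, 2008). Lower bounds on the number of kernel evaluations are known for regression and clustering (Cesa-Bianchi et al., 2015; Fernandez et al., 2019). Wishart matrices observed on a fixed graph were studied by Brennan et al. (2021). In our lower bound the graph is chosen adaptively, which is the main difficulty. The proof uses the two-sided shifts of Pfister (1981), sup-convolution as in Lasry and Lions (1986), and a reduction to sign vectors as in Bilu and Linial (2006).

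Section 2 formulates the problem. Section 3 gives the lower bound, Section 4 the algorithm, and Section 5 the consequences for testing. Section 6 concludes, and the proofs are in Section 7.

Throughout, $m$ is the total sample size and $Q$ is the number of distances evaluated. The letters $c$ and $C$ denote positive absolute constants unless stated otherwise.

## 2 Problem formulation

We say that $d$ has *negative type* if $d(x,y)=\|\phi(x)-\phi(y)\|^2$ for some map $\phi$ into a separable real Hilbert space. The Euclidean distance and the $\ell_1$ distance have this property. So does $k(x,x)+k(y,y)-2k(x,y)$ for a positive semidefinite kernel $k$. The triangle inequality is not required.

We treat two statistics $T$, each with a scale $\Delta$.

*The energy statistic.* Pool the samples as $x_1,\dots,x_m$, with weights $w_i=1/n_1$ on the first sample and $w_i=-1/n_2$ on the second. Then

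$$
T=\mathcal E=2\Big\|\sum_iw_i\phi(x_i)\Big\|^2,\qquad \Delta=\frac1{n_1n_2}\sum_{i,j}d(X_i,Y_j).
$$

*The distance covariance.* Given pairs $(x_i,y_i)$ and distances $d,d'$ of negative type, with maps $\phi,\psi$, the squared sample distance covariance is

$$
T=\mathcal V^2=4\Big\|\frac1m\sum_i\phi(x_i)\otimes\psi(y_i)-\frac1{m^2}\sum_{i,k}\phi(x_i)\otimes\psi(y_k)\Big\|^2 .
$$

Here $\Delta$ is the product of $m^{-2}\sum_{i,k}d(x_i,x_k)$ and $m^{-2}\sum_{i,k}d'(y_i,y_k)$.

For distances that come from kernels, these statistics are $2\,\mathrm{MMD}^2$ and $4\,\mathrm{HSIC}$. The null mean of $\mathcal V^2$, and of $\mathcal E$ for balanced samples, is of order $\Delta/m$. We therefore call a randomized algorithm **$\varepsilon$-accurate** if, on every data set,

$$
|\widehat T-T|\le\varepsilon\,(T+\Delta/m)\quad\text{with probability at least }2/3.\tag{2}
$$

The algorithm knows the sample labels, or the pairing. It learns about the data only by requesting distances, and each request may depend on all earlier answers. In running times, a distance evaluation, a real arithmetic operation, a square root and a random draw each cost one unit.

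The first result shows that reweighting a subset of the distances cannot save more than a constant factor. It covers block and incomplete U-statistics.

**Proposition 1.** *Let $n_1=n_2\ge2$ and $\widehat{\mathcal E}=c_0+\sum_{ij\in G}c_{ij}d(x_i,x_j)$. Suppose that the set of pairs $G$ and the coefficients are chosen independently of the data, and that $|G|\le\frac12\binom m2$. Then there are data in $\{0,1\}\subset\mathbb R$ with*

$$
\mathbb E(\widehat{\mathcal E}-\mathcal E)^2>\frac14\cdot\frac\Delta m\Big(\mathcal E+\frac\Delta m\Big).
$$

## 3 Analytical results

### 3.1 A shift that cannot be detected

Fix $m$ and $1\le Q\le\binom m2$, and put

$$
s=\lceil\sqrt{2Q}\rceil,\qquad r=\lceil s\log^3m\rceil,\qquad L=\lceil8\log_2m\rceil,\qquad \sigma=m^{-4}.
$$

Let $z_i^l\sim N(0,2I_r/r)$ for $1\le i\le m$ and $1\le l\le L$, and let $\xi_{ij}=\xi_{ji}\sim N(0,1)$ for $i<j$, all independent. Define

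$$
\Gamma_{ij}=\sum_{l=1}^L\langle z_i^l,z_j^l\rangle+\sigma\xi_{ij},\qquad i\ne j.\tag{3}
$$

**Proposition 2.** *There are absolute constants $c_0>0$ and $m_0$ with the following property. Let $m\ge m_0$, let $\chi$ be a fixed symmetric array with $|\chi_{ij}|\le1$, and let*

$$
0\le\tau\le c_0\,Q^{-3/4}\log^{-3/2}m .
$$

*For every adaptive randomized procedure that reads at most $Q$ off-diagonal entries, the laws of its output on $\Gamma$ and on $\Gamma-\tau\chi$ are within $1/10$ in total variation.*

The entries of $\Gamma$ are strongly dependent, and an adaptive procedure can exploit this when choosing what to read. The proof replaces the joint density of the entries by a larger function whose logarithm has a global second-order bound. A self-bounding inequality shows that this replacement adds almost no mass, whatever the procedure does.

### 3.2 The lower bound

We use $\Gamma$ as a Gram matrix and move one sample slightly in a new direction. This changes the energy statistic, while Proposition 2 hides the change.

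**Theorem 3.** *Let $m$ be even and sufficiently large, and let $0<\varepsilon\le1/8$. Every $\varepsilon$-accurate algorithm for the energy statistic or for the distance covariance must, on some input, evaluate at least*

$$
\frac{c\,\min\{m^2,(m/\varepsilon)^{4/3}\}}{\log^4m}
$$

*distances. This holds even if the data are promised to lie in $\mathbb R^{m+1}$ with the Euclidean distance, and, for the energy statistic, to form two samples of equal size.*

## 4 Numerical approach in general cases

We first solve an abstract problem. Let $z$ be a random unit vector in a Hilbert space, and put $\mu=\mathbb Ez$ and $\theta=\|\mu\|^2$. We may draw copies of $z$ and compute inner products between them, and we want to estimate $\theta$.

Draw independent copies $u_1,u_2,\dots$ to serve as projection directions. Define

$$
P_0=I,\qquad P_t=(I-u_tu_t^{T})P_{t-1},\qquad A_j=2^{-j}\sum_{t\in I_j}P_t,
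$$

where $I_j=\{2^j-1,\dots,2^{j+1}-2\}$. Set $D_j=A_j-A_{j+1}$ for $j<J$ and $D_J=A_J$. Since $A_0=I$, every realization of the directions satisfies

$$
\theta=\sum_{j=0}^J\langle\mu,D_j\mu\rangle.\tag{4}
$$

The following algorithm estimates the terms of (4) separately. Averages of vectors are stored as lists, and their inner products are expanded by linearity.

**Algorithm 1 (multilevel projections).** The input is a number $N\ge1$.

1. Put $J=\lceil\frac23\log_2N\rceil$ and $N_j=\lceil N2^{-j/2}\rceil$. Draw $u_1,\dots,u_{2^{J+1}}$.
2. For each level $j=0,\dots,J$, do the following.
   - Let $a$ and $a'$ be two independent averages of $N_j$ fresh copies of $z$.
   - Starting from $g_0=0$, compute for $t$ up to the last element of $I_{\min(j+1,J)}$
   $$c_t=\langle u_t,a\rangle-\sum_{l<t}c_l\langle u_t,u_l\rangle,\qquad g_t=g_{t-1}+c_t\langle u_t,a'\rangle .$$
   - Let $\bar g_i$ be the average of $g_t$ over $t\in I_i$. Put $\hat\theta_j=\bar g_{j+1}-\bar g_j$ if $j<J$, and $\hat\theta_J=\langle a,a'\rangle-\bar g_J$.
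3. Return $\hat\theta=\sum_j\hat\theta_j$.

**Proposition 4.** *Algorithm 1 uses $O(N)$ copies of $z$ and $O(N^{4/3})$ inner products and operations. Its output is unbiased, and*

$$
\operatorname{Var}\hat\theta\le\frac{6\theta}{\min_j2^jN_j}+\frac{3}{\min_j2^jN_j^2}\le\frac{6\theta}N+\frac3{N^2}.\tag{5}
$$

*If $a$ and $a'$ are replaced by $\mu$ at some of the levels $j<J$, the output remains unbiased, and those levels may be omitted from both minima.*

The right side of (5) has the same order as the worst-case variance bound for the complete U-statistic on $N$ observations. Applying the algorithm to the vectors of Section 2 gives the upper bound.

**Theorem 5.** *Let $T$ be the energy statistic or the squared distance covariance, for arbitrary distances of negative type, and let $0<\varepsilon\le1$. In time $O(\min\{m^2,(m/\varepsilon)^{4/3}\})$, with an absolute constant, one can compute $\widehat T$ such that, on every data set,*

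$$
\mathbb E\widehat T=T,\qquad \operatorname{Var}\widehat T\le\varepsilon^2\,\frac\Delta m\Big(T+\frac\Delta m\Big).\tag{6}
$$

By Chebyshev's inequality, running the algorithm with $\varepsilon/2$ gives (2). Theorems 3 and 5 therefore agree, up to a factor $O(\log^4m)$, for all $0<\varepsilon\le1/8$.

## 5 Two-sample testing

For distributions $F_X$ and $F_Y$, let

$$
\mathcal E(F_X,F_Y)=2\,\mathbb Ed(X,Y)-\mathbb Ed(X,X')-\mathbb Ed(Y,Y'),
$$

where $X,X'\sim F_X$ and $Y,Y'\sim F_Y$ are independent. We assume that $\phi$ is measurable.

**Theorem 6.**

*(a) Fix $\alpha,\beta\in(0,1)$. For every $d$ of negative type there is a permutation test on two samples of size $m/2$ that runs in time $O(m^{4/3}/\alpha)$ and has level at most $\alpha$. Its power is at least $1-\beta$ whenever $0<\mathbb Ed(X,Y)<\infty$ and*

$$
\mathcal E(F_X,F_Y)\ge C_{\alpha,\beta}\,\frac{\mathbb Ed(X,Y)}{m}.
$$

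*(b) Let $\eta>0$ be sufficiently small. Suppose a test distinguishes $F_X=F_Y$ from $\mathcal E(F_X,F_Y)\ge\eta$, with both error probabilities at most $1/3$, for all distributions on Euclidean sets of diameter at most $1$. Then it must evaluate more than $\eta^{-4/3}/\log^4(1/\eta)$ distances, even if it chooses them adaptively among arbitrarily many observations.*

Already for two biased coins, detecting energy distance $\eta$ requires of order $1/\eta$ observations. For bounded distances, the test in (a) is therefore optimal in sample size and, up to logarithms, in the number of distances. In kernel terms, detecting $\mathrm{MMD}\ge\rho$ for an arbitrary bounded kernel takes $\rho^{-8/3}$ evaluations, up to logarithms. The complete U-statistic takes $\rho^{-4}$.

## 6 Conclusion

We have determined, up to a logarithmic factor, how many distances are needed to compute the energy statistic and the distance covariance on the scale that matters for testing. A projection method attains the bound, with running time proportional to the number of distances that it reads.

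The results have three limits. The factor $\log^4m$ between the bounds remains open. The lower bound concerns methods that see only distances, and it uses high-dimensional data, so it does not rule out faster methods that use coordinates or low dimension. Finally, the guarantees are worst-case. When the null standard deviation is much smaller than the null mean, reproducing the complete test calls for a correspondingly small $\varepsilon$. We have not run numerical experiments.

## 7 Appendix

### 7.1 Proof of Proposition 1

Let the observations be independent fair bits, and write $\pi_i=2x_i-1$. Then $d(x_i,x_j)=(1-\pi_i\pi_j)/2$. The products $\pi_i\pi_j$, $i<j$, are orthonormal and have mean zero. In $\mathcal E$ the coefficient of $\pi_i\pi_j$ is $w_iw_j=\pm4/m^2$, while in $\widehat{\mathcal E}$ it vanishes for $ij\notin G$.

Averaged over the data, the mean squared error is thus at least $\frac12\binom m2\cdot16/m^4\ge3/m^2$. Since $\Delta\le1$ and $\mathcal E$ has mean $2/m$, the average of the right side in the proposition is at most $3/(4m^2)$. ∎

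### 7.2 Lemmas needed for Proposition 2

In this subsection $m$ is larger than an absolute constant. A *graph* is a set $G$ of exactly $Q$ pairs from $\{1,\dots,m\}$. A symmetric matrix that appears as the argument of a function on $\mathbb R^G$ is understood to be restricted to $G$. For $H,\beta\in\mathbb R^G$ we write $\langle H,\beta\rangle=\sum_{ij\in G}H_{ij}\beta_{ij}$.

**Weights.** Put $\omega_i=1+\deg(i)/s$ and $\omega_{ij}=\min(\omega_i,\omega_j)$. Orient each edge toward its endpoint of larger degree, breaking ties by index. If a vertex has $k$ outgoing edges, each of its $k$ out-neighbors has degree at least $k$, so $k^2\le2Q$. Hence all out-degrees are at most $s$. Using also $\sum_i\deg(i)=2Q\le s^2$ and $s\le m$, we get

$$
\sum_{j:\,ij\in G}\omega_{ij}\le\deg(i)+s=s\,\omega_i,\qquad \sum_{ij\in G}\omega_{ij}\le3Q,\qquad\sum_i\omega_i\le2m.\tag{7}
$$

For $\beta\in\mathbb R^G$, and for a matrix or column vector $U$ with rows $U_1,\dots,U_m$, define

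$$
|\beta|_G^2=\sum_{ij\in G}\omega_{ij}\beta_{ij}^2,\qquad\|U\|_G^2=\sum_i\omega_i\|U_i\|^2 .
$$

**Mass.** A *strategy* is a deterministic measurable rule that selects $Q$ distinct pairs, each as a function of the earlier answers. A vector of answers $y\in\mathbb R^Q$ determines a graph $G(y)$ and a point of $\mathbb R^{G(y)}$, which we also call $y$. For a family $f=(f_G)$ of nonnegative functions on the spaces $\mathbb R^G$, put

$$
\mathcal M(f)=\sup_{\text{strategies}}\int_{\mathbb R^Q}f_{G(y)}(y)\,dy .
$$

We use two facts.

- If $f_G$ is the density of the entries of a random array on $G$, then $f_{G(y)}(y)$ is the density of the answers. To see this, partition according to the sequence of selected pairs.
- For every fixed symmetric matrix $\beta$, we have $\mathcal M(f(\cdot+\beta))=\mathcal M(f)$. Indeed, adding the corresponding entry of $\beta$ to each answer is a triangular shear of $\mathbb R^Q$. It preserves Lebesgue measure and turns one strategy into another.

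**Smoothness.** Call $f$ *$\Lambda$-smooth* if its members are positive and measurable, decay at least exponentially, and satisfy

$$
f_G(y+\beta)\,f_G(y-\beta)\ge f_G(y)^2\,e^{-\Lambda|\beta|_G^2}\qquad\text{for all }G,\ y,\ \beta.\tag{8}
$$

Exponential decay means $f_G(y)\le Ke^{-\delta\|y\|}$ for some $K,\delta>0$, which may depend on all parameters. It implies $\mathcal M(f)<\infty$, because there are finitely many sequences of pairs.

**Lemma 7.** *Let $f$ be $\Lambda$-smooth, put $\kappa=5\sqrt{\Lambda r}$, and define*

$$
\hat f_G(x)=\sup_{U\in\mathbb R^{m\times r}}e^{-\kappa\|U\|_G^2}f_G(x+UU^T).
$$

*Then $\hat f$ decays exponentially, and $\mathcal M(\hat f)\le\mathcal M(f)/(1-1/m)$.*

*Proof.* The restriction of $UU^T$ to $G$ has Euclidean norm at most $\|U\|_G^2$. Taking the decay rate $\delta\le\kappa$ shows that $\hat f$ decays exponentially. In particular $\mathcal M(\hat f)<\infty$.

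By (8), the function $\log f_G+\frac\Lambda2|\cdot|_G^2$ is midpoint convex. It is locally bounded above, so it is convex and continuous. The supremum defining $\hat f_G$ is therefore attained.

Fix $G$ and $x$ with $\hat f_G(x)>f_G(x)$. Let $U\ne0$ attain the supremum, and put $x^*=x+UU^T$. By convexity there is $H\in\mathbb R^G$ such that, for all $\beta$,

$$
f_G(x^*+\beta)\ge f_G(x^*)\exp\Big(\langle H,\beta\rangle-\frac\Lambda2|\beta|_G^2\Big).\tag{9}
$$

Using the same $U$ at the point $x+\beta$ gives

$$
\hat f_G(x+\beta)\ge\hat f_G(x)\exp\Big(\langle H,\beta\rangle-\frac\Lambda2|\beta|_G^2\Big).\tag{10}
$$

We will find a $\beta$, from a list that does not depend on $G$ or $x$, for which this exponent is large.

Compare $U$ with $\sqrt{1-t}\,U$, apply (9), and let $t\downarrow0$. Maximality gives $\langle H,UU^T\rangle\ge\kappa\|U\|_G^2$. Some nonzero column $u$ of $U$ therefore satisfies $\langle H,uu^T\rangle\ge\kappa\|u\|_G^2$. Rescale it so that $\max_i|u_i|=1$; then $\|u\|_G\ge1$.

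For $0<\lambda<1$, let $\zeta_\lambda$ have coordinates $\operatorname{sign}(u_i)\mathbf 1\{|u_i|>\lambda\}$. Then

$$
u=\int_0^1\zeta_\lambda\,d\lambda,\qquad\int_0^1\lambda\|\zeta_\lambda\|_G^2\,d\lambda=\tfrac12\|u\|_G^2 .
$$

Use (7) for $\lambda<1/m$ and the Cauchy–Schwarz inequality for $\lambda\ge1/m$. This gives

$$
\int_0^1\|\zeta_\lambda\|_G\,d\lambda\le\sqrt{2/m}+\sqrt{\tfrac12\log m}\;\|u\|_G\le\sqrt{\log m}\;\|u\|_G .
$$

Expanding $uu^T$ as a double integral, we find nonzero $\zeta,\zeta'\in\{0,\pm1\}^m$ with $\|\zeta\|_G\le\|\zeta'\|_G$ such that $\beta_0=\frac12(\zeta\zeta'^T+\zeta'\zeta^T)$ satisfies

$$
\langle H,\beta_0\rangle\ge\frac{\kappa}{\log m}\|\zeta\|_G\|\zeta'\|_G .
$$

The entries of $\beta_0$ are at most $1$ in absolute value, and they vanish on edges that miss the support of $\zeta$. So (7) gives $|\beta_0|_G^2\le s\|\zeta\|_G^2$.

Put $t_0=\kappa/(\Lambda s\log m)$ and $t^*=t_0\|\zeta'\|_G/\|\zeta\|_G$. Then $t_0\le t^*\le\sqrt{2m}\,t_0$. Choose an integer $0\le j<m$ with $t^*/2<2^jt_0\le t^*$. For $\beta=2^jt_0\beta_0$, the exponent in (10) is at least

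$$
\frac38\cdot\frac{\kappa^2\|\zeta'\|_G^2}{\Lambda s\log^2m}\ge9\|\zeta'\|_G^2\log m\ge9h\log m ,
$$

where $h=h(\zeta,\zeta')$ is the larger of the two support sizes.

We have shown that, for all $G$ and all $x$,

$$
\hat f_G(x)\le f_G(x)+\sum_{\zeta,\zeta',j}m^{-9h(\zeta,\zeta')}\,\hat f_G\Big(x+2^{j-1}t_0(\zeta\zeta'^T+\zeta'\zeta^T)\Big).
$$

The sum runs over all nonzero $\zeta,\zeta'\in\{0,\pm1\}^m$ and all $0\le j<m$, and the shifts do not depend on $G$. At most $m^{4h+1}$ triples have a given value of $h$, so the coefficients sum to at most $1/m$. By translation invariance,

$$
\mathcal M(\hat f)\le\mathcal M(f)+\mathcal M(\hat f)/m .
$$

Since $\mathcal M(\hat f)$ is finite, the lemma follows. ∎

For an $m\times r$ matrix $\Psi$, let $\Psi_S$ consist of the rows indexed by $S$. Call a pair $(\Psi,Z)$ of such matrices *good* if, for all sets $S,S'$ with $|S|\le s$,

$$
\|\Psi_S\|_{\rm op}\le2,\qquad\big\|(\Psi Z^T-I)_{S\times S'}\big\|_{\rm op}^2\le\frac1{16}\Big(1+\frac{|S'|}s\Big).\tag{11}
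$$

From now on $\Psi$ and $\Xi$ have independent $N(0,1/r)$ entries, and $Z=\Psi+\Xi$. The rows of $Z$ are then independent $N(0,2I_r/r)$ vectors, as in (3).

**Lemma 8.** *The pair $(\Psi,Z)$ is good with probability at least $1-1/m$.*

*Proof.* We use the following bounds (Davidson and Szarek, 2001, Theorem II.13). For a $k\times l$ matrix of independent standard normal entries with $k\le l$, all singular values lie within $\sqrt k+t$ of $\sqrt l$, except with probability at most $2e^{-t^2/2}$.

Fix $S,S'$ and take $t^2=10(s+|S'|)\log m$. The norm of the block in (11) is at most

$$
\|\Psi_S\Psi_S^T-I\|_{\rm op}+\|\Psi_S\Psi_{S'\setminus S}^T\|_{\rm op}+\|\Psi_S\Xi_{S'}^T\|_{\rm op}.
$$

For the first term, apply the bounds once for each $S$, with $t^2=10s\log m$. This gives $\|\Psi_S\Psi_S^T-I\|_{\rm op}\le C\sqrt{s\log m/r}$, and hence $\|\Psi_S\|_{\rm op}\le2$.

Given $\Psi_S$, each of the other two terms is at most $\|\Psi_S\|_{\rm op}$ times the norm of a matrix of size at most $s\times|S'|$ with independent $N(0,1/r)$ entries. So the whole sum is at most $C\sqrt{(s+|S'|)\log m/r}$. This implies (11), because $r\ge s\log^3m$.

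There are at most $(m+1)^sm^k$ pairs $(S,S')$ with $|S'|=k$, and a union bound finishes the proof. ∎

**Lemma 9.** *If $f$ is $\Lambda$-smooth, then there is a $(\Lambda/2+1604r)$-smooth family $f^+$ such that*

$$
\mathcal M(f^+)\le\frac{\mathcal M(f)}{1-1/m},\qquad f_G^+(y)\ge\mathbb E\big[\mathbf 1\{(\Psi,Z)\text{ good}\}\,f_G(y-ZZ^T)\big].
$$

*Proof.* Let $\kappa=5\sqrt{\Lambda r}$. With the convention that an empty supremum is zero, define

$$
f_G^+(y)=\mathbb E\sup_{Z':\,(\Psi,Z')\text{ good}}e^{-\kappa\|Z-Z'\|_G^2}\,f_G\big(y-ZZ^T+(Z-Z')(Z-Z')^T\big).\tag{12}
$$

Taking $Z'=Z$ gives the lower bound, and hence positivity. Also $f_G^+(y)\le\mathbb E\hat f_G(y-ZZ^T)$. Translation invariance and Lemma 7 then give the bound on the mass. Exponential decay is inherited because $\mathbb Ee^{\delta\|Z\|_F^2}<\infty$ for small $\delta$.

To prove smoothness, fix $G$ and $\beta$. Let $\mathsf C_{ij}=\beta_{ij}$ if $ij$ is an edge oriented from $i$ to $j$, and let $\mathsf C_{ij}=0$ otherwise. Every row $\mathsf C_i$ has at most $s$ nonzero entries, and $\sum_i\omega_i\|\mathsf C_i\|^2=|\beta|_G^2$.

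Fix a good pair $(\Psi,Z')$, and put $V=\mathsf C\Psi$ and $E=\Psi Z'^T-I$. By (11), $\|V\|_G^2\le4|\beta|_G^2$. The argument of $f_G$ in (12) equals

$$
y-ZZ'^T-Z'Z^T+Z'Z'^T,
$$

which is affine in $(y,Z)$. When $(y,Z)$ moves by $\pm(\beta,V)$, it moves by $\pm\beta'$, where on the edges of $G$

$$
\beta'_{ij}=\beta_{ij}-(VZ'^T)_{ij}-(VZ'^T)_{ji}=-(\mathsf CE)_{ij}-(\mathsf CE)_{ji}.
$$

Fix $i$, and apply (11) with $S$ the set of its out-neighbors and $S'=S'_\lambda=\{j:ij\in G,\ \omega_{ij}>\lambda\}$. Integrating over $\lambda$ and using (7),

$$
\sum_{j:\,ij\in G}\omega_{ij}(\mathsf CE)_{ij}^2
\le\frac{\|\mathsf C_i\|^2}{16}\int_0^{\omega_i}\Big(1+\frac{|S'_\lambda|}s\Big)d\lambda
\le\frac18\,\omega_i\|\mathsf C_i\|^2 .
$$

Summing over $i$ gives $|\beta'|_G^2\le\frac14|\beta|_G^2$.

Let $F(y,Z)$ be the expression under the supremum in (12), multiplied by the conditional density of $Z$ given $\Psi$. That density is proportional to $\exp(-r\|Z-\Psi\|_F^2/2)$. Therefore

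$$
\frac{F(y+\beta,Z+V)\,F(y-\beta,Z-V)}{F(y,Z)^2}
\ge e^{-r\|V\|_F^2-2\kappa\|V\|_G^2-\Lambda|\beta'|_G^2}
\ge e^{-(4r+8\kappa+\Lambda/4)|\beta|_G^2}.
$$

The shift $V$ depends on neither $Z$ nor $Z'$, so the inequality survives taking the supremum over $Z'$. By the Cauchy–Schwarz inequality it also survives integration over $Z$ and then over $\Psi$. Finally, $8\kappa\le\Lambda/4+1600r$. ∎

### 7.3 Proof of Proposition 2

Let $f_G^0$ be the density of $N(0,\sigma^2I)$ on $\mathbb R^G$. This family is $m^8$-smooth and has mass $1$. Apply Lemma 9 a total of $L$ times. We obtain a family $f$ that is $\Lambda$-smooth with

$$
\Lambda\le2^{-L}m^8+3208r\le Cr,\qquad \mathcal M(f)\le(1-1/m)^{-L}=1+o(1).
$$

Here and below, $o(1)$ tends to zero as $m\to\infty$, uniformly in $Q$.

Write the $L$ blocks of (3) as $Z_l=\Psi_l+\Xi_l$. Let $q_G$ be the density of $\Gamma$ on $G$, and let $q_G^\circ$ be the part of it that comes from the event that all $L$ pairs $(\Psi_l,Z_l)$ are good. By Lemma 9, $q_G^\circ\le\min(q_G,f_G)$.

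By conditioning on its random seed, and adding requests if needed, we may assume that the procedure is a strategy. Its answers on $\Gamma-t\chi$ have density $p_t(y)=q_{G(y)}(y+t\chi)$. Define $p_t^\circ$ and $\tilde p_t$ in the same way from $q^\circ$ and $f$. By Lemma 8 and translation invariance,

$$
\int p_t^\circ\ge1-L/m,\qquad\int\tilde p_t\le1+o(1).
$$

Since $p_t^\circ\le\min(p_t,\tilde p_t)$, it follows that $\|p_t-\tilde p_t\|_1=o(1)$.

By (7), $|\chi|_G^2\le3Q$ for every graph $G$. Thus (8) gives, pointwise,

$$
\sqrt{\tilde p_0\,\tilde p_\tau}\ge\tilde p_{\tau/2}\,e^{-3\Lambda Q\tau^2/8}.
$$

Moreover $\Lambda Q\tau^2\le CQ^{3/2}\tau^2\log^3m\le Cc_0^2$. Integrating, we get

$$
\big\|\sqrt{\tilde p_0}-\sqrt{\tilde p_\tau}\big\|_2^2\le Cc_0^2+o(1).
$$

By the Cauchy–Schwarz inequality, $\|p_0-p_\tau\|_1\le Cc_0+o(1)$. Now choose $c_0$ small and $m_0$ large. ∎

### 7.4 Proof of Theorem 3

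We first treat the energy statistic, allowing $\varepsilon\le1/2$. By monotonicity we may assume $\varepsilon\ge m^{-1/2}$. Suppose that an $\varepsilon$-accurate algorithm uses at most $Q=\lfloor(m/\varepsilon)^{4/3}/\log^4m\rfloor$ distances. For this $Q$ we have

$$
r\ge(m/\varepsilon)^{2/3}\log m\ge\varepsilon^{-2}\log m.\tag{13}
$$

*Construction.* Put $B=4L+1$ and $\Gamma_{ii}=B$. Call the array *valid* if $\|z_i^l\|^2\le4$ for all $i,l$, and $\sigma\|\xi\|_F\le1$, where $\xi$ has zero diagonal. The chi-square tail bound and Markov's inequality show that this has probability $1-o(1)$.

A valid $\Gamma$ is the sum of the Gram matrices of the $L$ blocks, the positive semidefinite matrix $I+\sigma\xi$, and a nonnegative diagonal matrix. So it is the Gram matrix of $m$ points of norm $\sqrt B$ in $\mathbb R^m$.

Let the first half of the points be the first sample. Translate the second half by $\sqrt{2\tau}$ along a new coordinate. With $\chi_{ij}=1$ for pairs from different samples and $\chi_{ij}=0$ otherwise,

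$$
d_{ij}^2=2B-2(\Gamma_{ij}-\tau\chi_{ij}).\tag{14}
$$

For $\tau\le B$ all distances are at most $\sqrt{6B}$. The translation therefore increases each between-sample distance by at least $\tau/\sqrt{6B}$. Writing $\mathcal E_\tau$ for the resulting statistic, we have

$$
\mathcal E_\tau\ge\mathcal E_0+2\tau/\sqrt{6B}.\tag{15}
$$

*Concentration of $\mathcal E_0$.* For $\tau=0$ and $i\neq j$, put $h_{ij}=d_{ij}-\sqrt{2B}$ on the valid event and $h_{ij}=0$ elsewhere. Then $h_{ij}^2\le2\Gamma_{ij}^2/B$ and $\mathbb E\Gamma_{ij}^2=4L/r+\sigma^2$, so $\mathbb Eh_{ij}^2\le C/r$. On the valid event,

$$
\mathcal E_0=e_0-\sum_{i\ne j}w_iw_jh_{ij},\qquad e_0=4\sqrt{2B}/m .
$$

The law of $(h_{ij})$ is invariant under permutations. When computing the second moment, we may therefore replace $w$ by $2\pi/m$, where $\pi$ is a uniformly random balanced sign vector. For distinct indices,

$$
\mathbb E\pi_i\pi_j=-\frac1{m-1},\qquad\mathbb E\pi_i\pi_j\pi_k\pi_l=\frac3{(m-1)(m-3)}.
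$$

So the second-moment matrix of $(\pi_i\pi_j)_{i<j}$ has bounded absolute row sums, and hence bounded norm. It follows that

$$
\mathbb E\Big(\sum_{i\ne j}w_iw_jh_{ij}\Big)^2\le\frac C{m^2r}.
$$

Put $\delta=\varepsilon\sqrt B/m$. By (13), $|\mathcal E_0-e_0|\le\delta$ with probability $1-o(1)$.

*Contradiction.* Take $\tau=50\varepsilon B/m$. Since $Q^{-3/4}\ge(\varepsilon/m)\log^3m$ and $B=O(\log m)$, Proposition 2 applies for large $m$.

In both instances $\varepsilon\Delta/m\le\sqrt6\,\delta$. On the untranslated data, (2) shows that, with probability at least $2/3-o(1)$, the output is at most

$$
(1+\varepsilon)(e_0+\delta)+\sqrt6\,\delta<e_0+10\delta .
$$

On the translated data, (2) and (15) show that, with probability at least $2/3-o(1)$, it is at least

$$
(1-\varepsilon)\big(e_0-\delta+100\delta/\sqrt6\big)-\sqrt6\,\delta>e_0+11\delta .
$$

By (14), this contradicts Proposition 2.

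*Distance covariance.* Pair each $x_i$ with its sample label $y_i\in\{0,1\}$. Then $\mathcal V^2=\mathcal E/8$. Since $\mathcal E\ge0$, the mean pooled distance is at most the mean between-sample distance. The scale of $\mathcal V^2$ is thus at most half the scale of $\mathcal E$. An $\varepsilon$-accurate algorithm for $\mathcal V^2$ therefore gives a $4\varepsilon$-accurate algorithm for $\mathcal E$. ∎

### 7.5 Proof of Proposition 4

Induction on $t$ gives $c_t=\langle u_t,P_{t-1}a\rangle$ and $P_ta=a-\sum_{l\le t}c_lu_l$. Hence $\langle a',P_ta\rangle=\langle a',a\rangle-g_t$, and $\hat\theta_j=\langle a',D_ja\rangle$. By (4), $\hat\theta$ is unbiased conditionally on the directions.

Let $\Sigma=\mathbb Ezz^T$, so that $\operatorname{tr}\Sigma=1$. For every fixed vector $v$,

$$
\|P_tv\|^2-\|P_{t+1}v\|^2=\langle u_{t+1},P_tv\rangle^2 .
$$

Taking expectations and summing gives

$$
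\sum_{t\ge0}\mathbb E\|\Sigma^{1/2}P_tv\|^2\le\|v\|^2 .
$$

Reversing the order of the directions shows that $P_t^T$ has the same law as $P_t$. So the same inequality holds for $P_t^T$.

The sets $I_j$ are disjoint and have $2^j$ elements. By Jensen's inequality, $\sum_j2^j\,\mathbb E\|\Sigma^{1/2}A_jv\|^2\le\|v\|^2$. Using $\|x-y\|^2\le2\|x\|^2+2\|y\|^2$, we obtain

$$
\sum_{j=0}^J2^j\,\mathbb E\|\Sigma^{1/2}D_jv\|^2\le3\|v\|^2,\tag{16}
$$

and likewise for $D_j^T$. Now apply (16) to $v=\Sigma^{1/2}e$ and sum over an orthonormal basis of vectors $e$. This gives

$$
\sum_{j=0}^J2^j\,\mathbb E\|\Sigma^{1/2}D_j\Sigma^{1/2}\|_{\rm HS}^2\le3.\tag{17}
$$

Given the directions, the levels are independent. At level $j$, the vectors $a$ and $a'$ are independent, with mean $\mu$ and covariance at most $\Sigma/N_j$. The conditional variance of $\hat\theta_j$ is therefore at most

$$
\frac{\|\Sigma^{1/2}D_j\mu\|^2+\|\Sigma^{1/2}D_j^T\mu\|^2}{N_j}+\frac{\|\Sigma^{1/2}D_j\Sigma^{1/2}\|_{\rm HS}^2}{N_j^2}.
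$$

Summing over $j$ and using (16) and (17) proves (5). A level with $a=a'=\mu$ has the same conditional mean and zero conditional variance.

Level $j$ costs $O(2^jN_j+4^j)$, and the last level costs an additional $O(N_J^2)$ for $\langle a,a'\rangle$. The total is $O(N2^{J/2}+4^J+N_J^2)=O(N^{4/3})$. The number of copies is $2^{J+1}+2\sum_jN_j=O(N)$. ∎

### 7.6 Proof of Theorem 5

It suffices to prove (6) with an extra absolute constant on the right, since $\varepsilon$ can then be rescaled. If $\varepsilon<m^{-1/2}$, compute $T$ exactly in time $O(m^2)$. Assume from now on that $\varepsilon\ge m^{-1/2}$.

*Reduction to unit vectors.* Neither statistic changes when $\phi$ or $\psi$ is translated. Choose a data point $o$ and arrange that $\phi(o)=0$. Then

$$
\langle\phi(x),\phi(y)\rangle=\tfrac12\big(d(x,o)+d(y,o)-d(x,y)\big).
$$

For the distance covariance, do the same for $\psi$ with a point $o'$.

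In Section 2, $T=\lambda\|\sum_\nu v_\nu\|^2$ with $\lambda\in\{2,4\}$, where the $v_\nu$ are the signed and weighted terms displayed there. Put $R=\sum_\nu\|v_\nu\|$; if $R=0$, return $0$. Otherwise let $z=v_\nu/\|v_\nu\|$ with probability $\|v_\nu\|/R$. Then $T=W\theta$, where $W=\lambda R^2$.

After $O(m)$ preprocessing, $R$ is known and a copy of $z$ can be drawn in constant time by the alias method. For the distance covariance, first choose one of the two sums, and then draw either one index or two independent indices. An inner product between two copies takes $O(1)$ distances. The exact inner product of a copy with $\mu$ takes $O(m)$, because the double sum factors.

*Variance.* Run Algorithm 1 with $N=m/\varepsilon$, using $a=a'=\mu$ at every level $j<J$ with $N_j\ge m$. This does not increase the order of the cost.

At every other level $j<J$ we have $N2^{-j/2}<m$. Then $2^{j/2}>1/\varepsilon$, and so $2^jN_j\ge m/\varepsilon^2$. At the last level, $2^JN_J\ge N^{4/3}\ge m/\varepsilon^2$, because $\varepsilon\ge m^{-1/2}$. Given the base points, $\widehat T=W\hat\theta$ is thus unbiased, and by Proposition 4 its variance is at most

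$$
6\varepsilon^2\big(WT/m+W^2/m^2\big).\tag{18}
$$

*Choice of base points.* It remains to ensure that $\mathbb EW^2\le C\Delta^2$. Suppose a nonnegative random variable has mean at most $b$. The minimum of three independent copies exceeds $tb$ with probability at most $t^{-3}$, so its second moment is at most $3b^2$.

For the energy statistic, put $\rho(o)=\sum_i|w_i|d(x_i,o)$. The Cauchy–Schwarz inequality gives $W\le4\rho(o)$. If $o=x_i$ with probability $|w_i|/2$, then $\mathbb E\rho(o)=2\Delta-\mathcal E/2\le2\Delta$. Draw three candidates and keep the one with the smallest $\rho$.

For the distance covariance, the Cauchy–Schwarz inequality gives

$$
W\le16\Big(\frac1m\sum_id(x_i,o)\Big)\Big(\frac1m\sum_id'(y_i,o')\Big).
$$

Choose $o$ and $o'$ independently, each as the best of three uniformly drawn candidates.

In both cases the choice costs $O(m)$ and gives $\mathbb EW^2\le C\Delta^2$. Averaging (18) completes the proof. ∎

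### 7.7 Proof of Theorem 6

*(a)* Compute the estimate of Theorem 5, with $\varepsilon=1$, for the observed labels and for $K=\lceil1/\alpha\rceil$ independent uniform relabelings. Use fresh randomness each time. Reject if the estimate for the observed labels is strictly the largest. Under the null hypothesis the $K+1$ estimates are exchangeable, so the level is at most $1/(K+1)\le\alpha$.

Put $D=\mathbb Ed(X,Y)=\mathbb E\Delta$. The mean pooled distance is at most $\Delta$. So every relabeling has scale at most $2\Delta$, and the relabeled statistic has conditional mean at most $4\Delta/(m-1)$. By (6), each relabeled estimate has expected absolute value at most $CD/m$. By Markov's inequality, all $K$ of them are at most $C_{\alpha,\beta}D/m$ with probability at least $1-\beta/2$.

For the observed labels, $\sum_iw_i\phi(x_i)$ has mean $\mathbb E\phi(X)-\mathbb E\phi(Y)$, whose squared norm is $\mathcal E(F_X,F_Y)/2$. Its mean squared deviation is at most $2D/m$. Apply Chebyshev's inequality to this vector and to (6), and Markov's inequality to $\Delta$. With probability at least $1-\beta/2$, the observed estimate is then at least

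$$
\tfrac14\,\mathcal E(F_X,F_Y)-C_\beta D/m .
$$

The power statement follows by enlarging $C_{\alpha,\beta}$.

*(b)* Suppose that $Q=\lfloor\eta^{-4/3}/\log^4(1/\eta)\rfloor$ distances suffice. The test touches at most $2Q$ observations in each sample. Relabeling them in order of first use, we may assume that it is given two samples of size $2Q$. Put $m=4Q$, and take $r,L,\sigma$ and $B$ as before.

With these parameters, build the array (3) on $m^3$ indices. It is valid with probability $1-o(1)$, because $r\ge\log^3m$ and $\mathbb E\sigma^2\|\xi\|_F^2\le m^{-2}$.

Let $F_X$ be uniform on the resulting $m^3$ points. Let $F_Y$ be either $F_X$, or its translate by $\sqrt{2\tau}$ along a new coordinate, where $\tau=3B\eta$. Divide all distances by $\sqrt{6B}$. The diameter is then at most $1$. As in (15), the energy distance in the translated case is at least $\tau/(3B)=\eta$.

The $m$ sampled indices are distinct with probability $1-O(1/m)$. Given distinct indices, their subarray has the law (3). So, up to $o(1)$ in total variation, the test reads entries of $\Gamma$ or of $\Gamma-\tau\chi$, as in (14).

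Finally, $\tau=O(\eta\log(1/\eta))$, whereas

$$
Q^{-3/4}\log^{-3/2}m\ge c\,\eta\log^{3/2}(1/\eta).
$$

Proposition 2 therefore applies for small $\eta$. It shows that the two rejection probabilities differ by at most $1/10+o(1)$, which is a contradiction. ∎

## References

- T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.
- F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*, 2013.
- Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26, 2006.
- J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Mathematica*, 162, 1989.
- M. Brennan, G. Bresler, and B. Huang. De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. arXiv preprint, 2021.
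- N. Cesa-Bianchi, Y. Mansour, and O. Shamir. On the complexity of learning with kernels. *COLT*, 2015.
- A. Chatalic, N. Schreuder, L. Rosasco, and A. Rudi. Nyström kernel mean embeddings. *ICML*, 2022.
- I. Choi, S. Pandey, and P. Sarkar. Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470, 2026.
- K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 2001.
- C. Domingo-Enrich, R. Dwivedi, and L. Mackey. Compress then test: powerful kernel testing in near-linear time. *AISTATS*, 2023.
- M. Fernandez, D. P. Woodruff, and T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. *ICML*, 2019.
- M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.
- A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *Journal of Machine Learning Research*, 13, 2012.
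- J. Hertrich, T. Jahn, and M. Quellmalz. Fast summation of radial kernels via QMC slicing. arXiv:2410.01316, 2024.
- C. Huang and X. Huo. An efficient and distribution-free two-sample test based on energy statistics and random projections. arXiv:1707.04602, 2017.
- X. Huo and G. J. Székely. Fast computing for distance covariance. *Technometrics*, 58, 2016.
- J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55, 1986.
- R. Lyons. Distance covariance in metric spaces. *Annals of Probability*, 41, 2013.
- R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: optimal stochastic trace estimation. *SOSA*, 2021.
- C.-E. Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. *Communications in Mathematical Physics*, 79, 1981.
- J. M. Phillips and W. M. Tai. The GaussianSketch for almost relative error kernel distance. *APPROX/RANDOM*, 2020.
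- A. Schrab, I. Kim, B. Guedj, and A. Gretton. Efficient aggregated kernel tests using incomplete U-statistics. *NeurIPS*, 2022.
- D. Sejdinovic, B. Sriperumbudur, A. Gretton, and K. Fukumizu. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Annals of Statistics*, 41, 2013.
- T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 15, 2009.
- G. J. Székely and M. L. Rizzo. Testing for equal distributions in high dimension. *InterStat*, 5, 2004.
- G. J. Székely, M. L. Rizzo, and N. K. Bakirov. Measuring and testing dependence by correlation of distances. *Annals of Statistics*, 35, 2007.
- C. Yu and X. Huo. Optimal projections in the distance-based statistical methods. arXiv:1911.02753, 2019.
- W. Zaremba, A. Gretton, and M. Blaschko. B-test: a non-parametric, low variance kernel two-sample test. *NeurIPS*, 2013.
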